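# Interface universality at low temperature: linear entropy in a random field and linear specific heat of the Gaussian Edwards–Anderson model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franchini's interface model, a system of independent spins in a random field, has a linear specific heat produced by the spins with small field. We study what remains of this law in the presence of interactions. For an arbitrary Hamiltonian on binary variables, plus i.i.d. fields with a Lipschitz density, we prove that the mean specific heat per variable is at least the mean entropy per variable minus $O(T^2)$. Hence, whenever the thermodynamic limit exists, the entropy density is $\gamma T+o(T)$ for some $\gamma\ge0$. For interactions of bounded degree, $\gamma$ is $\pi^2/6$ times the largest density of two-level systems in an asymptotic ground state. For the zero-field Gaussian Edwards–Anderson model on cubes with free boundary, in every dimension $d\geq2$, we prove that the mean specific heat itself is $\gamma_NT+O(T^{1+1/(16d)})$, uniformly in the volume, with $\gamma_N\to\gamma>0$.

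## 1 Introduction

The specific heat of glasses and spin glasses is roughly linear in the temperature $T$ near absolute zero. The accepted explanation is due to Anderson, Halperin and Varma [1] and to Phillips [2]. They postulate that the thermal excitations are independent **two-level systems**, whose energies have a finite density $\nu$ at zero. This gives the specific heat $\frac{\pi^2}{6}\nu T$.

The simplest realization of this picture is the **interface model** $H=\sigma\cdot h$, which Franchini uses as the building block of a layer decomposition of spin glasses [3, 4]. Section 3 of [4] computes its quadratic approach to the ground state energy and traces it to the sites with small field. It is observed there that the model is the zero-interaction limit of the random field Ising model and of many other lattice systems. Later work proves Random Energy Model (REM) statistics for thinned versions of the interface [5], and describes the low-temperature excitations of an interacting system, at a physical level, as a dilute gas of defects [6].

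With interactions, the linear law is part of the droplet theory of Fisher and Huse [7]. It has been checked in exactly solvable random field chains [8]. The closest earlier work is that of Monthus and Le Doussal [9], who match the two-level formula with the exact results for such chains. For the Edwards–Anderson (EA) model in dimension $d\ge2$ we know of no proof. The nature of its low-temperature phase is disputed, and its critical droplets [10] have diverging mean size [11], so no convergent expansion around the ground state is available.

In this paper we prove the linear law without any assumption on the low-temperature phase. The starting point is an inequality between specific heat and entropy. It holds for all interactions, and the interface model saturates it to leading order. We then identify the coefficient for interactions of bounded degree, and prove the reverse inequality for the Gaussian EA model.

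We use some known ideas. Lemma 6(i) is a three-level form of the isolation lemma [12]. The chain rule in random order is Radhakrishnan's device [13]. Section 6 uses the gauge symmetry of spin glasses [14] and the Brascamp–Lieb inequality [15].

## 2 Summary

Let $V=\{1,\dots,N\}$ and $\Omega=\{+1,-1\}$. For $\sigma\in\Omega^V$ and $B\subset V$, we write $\sigma_B$ for the restriction to $B$, and $\sigma^B$ for the configuration with the variables in $B$ flipped. The Hadamard product is $\circ$, and $\beta=1/T$. Constants $K$ may change from line to line.

### 2.1 The interface model with interactions

We consider

$$H(\sigma)=H_0(\sigma)+\sigma\cdot h. \tag{1}$$

Throughout, the $h_i$ are i.i.d. with a density $p$ that is $\kappa$-Lipschitz on $\mathbb R$. This implies $\|p\|_\infty\le\sqrt\kappa$. The function $H_0:\Omega^V\to\mathbb R\cup\{+\infty\}$ is arbitrary, but not identically infinite. It may be random if it is independent of $h$, and then we condition on it in the proofs. Configurations of finite energy are called allowed.

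The Gibbs measure is $\xi=e^{-\beta H}/Z$. The symbols $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to $\xi$, while $\mathbb E$ and $\mathbb P$ refer to the disorder. The entropy and the heat capacity are

$$S=-\langle\log\xi\rangle,\qquad C=\beta^2\operatorname{Var}H=\operatorname{Var}\log\xi=T\,\partial_TS .$$

Put $s_N=\mathbb ES/N$ and $c_N=\mathbb EC/N$. The mean difference between the ground state energy and the free energy, per variable, is

$$g_N(T)=\frac1N\,\mathbb E\,[\,T\log Z+\min H\,]=\int_0^Ts_N(t)\,dt .$$

The **EA model** on $\{1,\dots,n\}^d$, with zero field and free boundary, has energy $\sum_{xy}h_{xy}s_xs_y$, summed over nearest-neighbor bonds. It has the form (1). Take for $V$ the set of bonds and put $\sigma_{xy}=s_xs_y$. Set $H_0=0$ if the product of $\sigma$ around every unit square is $1$, and $H_0=+\infty$ otherwise. This identifies $s$ with $-s$, which lowers $S$ by $\log2$ and leaves $C$ unchanged. Densities in this model are per bond.

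### 2.2 Thermodynamic limit

**Theorem 1.** *There is an absolute constant $K$ such that, for all $N$, $H_0$ and $T>0$,*

$$s_N(T)\le\frac{\pi^2}{6}\|p\|_\infty T,\qquad c_N(T)\ \ge\ s_N(T)-K\kappa T^2 . \tag{2}$$

*In particular, $s_N(T)/T+K\kappa T$ is nondecreasing in $T$.*

For the interface model both $s_N$ and $c_N$ equal $\frac{\pi^2}6p(0)T+O(T^2)$. So the coefficient of $s_N$ in the second inequality is optimal.

We say that a sequence of systems, with fixed $p$ and $N\to\infty$, has a thermodynamic limit if $g_N$ converges pointwise to a function $g$. This always holds along a subsequence. For the EA and random field Ising models on cubes, with $\mathbb E|h_i|<\infty$, it holds along the whole sequence by the usual comparison with subcubes (see also [16]). The entropy density $s$ is the right derivative of the convex function $g$.

**Corollary 2.** *If the thermodynamic limit exists, there is $\gamma\in[0,\frac{\pi^2}6\|p\|_\infty]$ such that, as $T\to0$,*

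$$s(T)=\gamma T+o(T),\qquad g(T)=\tfrac12\gamma T^2+o(T^2),\qquad \limsup_{N\to\infty}\frac1T\int_0^T\Big|\frac{c_N(t)}t-\gamma\Big|\,dt\to0 .$$

Thus, to leading order, every such system has the thermodynamics of an interface model with a renormalized density of small fields. As in the REM, the free energy is constant to first order in $T$. If $\gamma>0$, however, there is no freezing at positive temperature.

### 2.3 Density of two-level systems

Suppose $H_0$ is a sum of terms with values in $\mathbb R\cup\{+\infty\}$. Join two elements of $V$ when they occur in a common term. We call the sequence **local** if this graph has degree at most a fixed $d_0$. The EA model is local.

A **droplet** is a nonempty connected set $D\subset V$. Its energy in an allowed configuration is $\Delta_D(\sigma)=H(\sigma^D)-H(\sigma)$. An **asymptotic ground state** is a sequence $\omega=(\omega_N)$ of random allowed configurations, coupled to the disorder in any way, with $\mathbb E[H(\omega_N)-\min H]=o(N)$. Define

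$$n_{N,L}(\epsilon)=\frac1N\,\mathbb E\,\#\{\text{droplets }D:\ |D|\le L,\ |\Delta_D(\omega_N)|\le\epsilon\},$$

$$\nu(\omega)=\lim_{L\to\infty}\ \liminf_{\epsilon\to0}\ \liminf_{N\to\infty}\frac{n_{N,L}(\epsilon)}{\epsilon}.$$

**Theorem 3.** *For a local sequence with a thermodynamic limit,*

$$\gamma=\frac{\pi^2}{6}\,\max_\omega\nu(\omega),$$

*where the maximum over asymptotic ground states is attained. Moreover $\gamma>0$ in both of the following cases:*

*(a) $H_0$ is finite, one flip changes it by at most a fixed $M$, and $p>0$ everywhere;*

*(b) the system is the EA model with $d\ge2$ and $p(0)>0$.*

Case (a) includes the Gaussian random field Ising model in every dimension and at every positive field strength.

### 2.4 The Gaussian Edwards–Anderson model

In general we obtain the law for the specific heat only in the averaged form of Corollary 2. For Gaussian couplings in the EA model it holds at each temperature, uniformly in the volume.

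**Theorem 4.** *Consider the EA model of Section 2.1 with $d\ge2$, $n\geq2$ and standard Gaussian couplings. Let $E_1<E_2$ be its two lowest levels, modulo the global flip. The limit*

$$\nu_N=\lim_{\epsilon\to0}\frac{\mathbb P(E_2-E_1\le\epsilon)}{N\epsilon}$$

*exists. There is $K_d$ such that, for all $n$ and all $0<T\le1/2$,*

$$\Big|c_N(T)-\frac{\pi^2}6\nu_NT\Big|+\Big|s_N(T)-\frac{\pi^2}6\nu_NT\Big|\le K_d\,T^{1+1/(16d)} . \tag{3}$$

*As $n\to\infty$, $\frac{\pi^2}{6}\nu_N$ converges to $\gamma>0$.*

So $c_N(T)/T\to\gamma$ as $T\to0$ and $n\to\infty$, in either order or jointly. We have not optimized the exponent in (3).

## 3 Specific heat and entropy

Let $\rho(x)=1/(1+e^{-x})$. A two-level system with log-odds $x$ has entropy and heat capacity

$$\mathsf s(x)=-\rho(x)\log\rho(x)-\rho(-x)\log\rho(-x),\qquad \mathsf c(x)=x^2\rho'(x).$$

Both functions are even and $O(e^{-|x|/2})$. Expanding in powers of $e^{-|x|}$ gives

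$$\int_{\mathbb R}\mathsf s=\int_{\mathbb R}\mathsf c=\frac{\pi^2}3 . \tag{4}$$

### 3.1 One spin at a time

Variables that are constant on the allowed configurations play no role and are omitted from the sums below. The log-odds of any other variable has the form

$$z_i=\log\frac{\xi(\sigma_i=+1)}{\xi(\sigma_i=-1)}=2\beta(u-h_i), \tag{5}$$

where $u$ does not depend on $h_i$. Since $S\le\sum_i\mathsf s(z_i)$, integrating the $i$-th term over $h_i$ gives the first inequality in (2).

Now reveal the variables in order. Let $\tau$ be a value of $(\sigma_1,\dots,\sigma_{i-1})$ that is compatible with both values of $\sigma_i$, and let $x$ be the log-odds of $\sigma_i$ given $\tau$. Let $r=S_+-S_-$, where $S_\pm$ is the entropy of $\xi$ conditioned on $\tau$ and on $\sigma_i=\pm1$. Note that $r$ does not depend on $h_i$.

Given $\tau$, the martingale $\langle\log\xi\mid\sigma_1,\dots,\sigma_i\rangle$ takes two values, which differ by $x-r$. The chain rule and the orthogonality of martingale increments give

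$$S=\sum_{i,\tau}\xi(\tau)\rho'(x)\,\psi(x),\qquad C=\sum_{i,\tau}\xi(\tau)\rho'(x)\,(x-r)^2,\qquad \psi:=\mathsf s/\rho' . \tag{6}$$

We compare these sums term by term, after integrating over $h_i$.

### 3.2 An inequality for the logistic law

Let $\ell$ have density $\rho'$, and let $t$ be independent and uniform on $[0,1]$. Write $\mathsf E$ for their joint average.

**Lemma 5.** *We have $\psi''\le1/2$. For $y\in\mathbb R$, the variable $x=\ell+(1-t)y$ has variance $v=\pi^2/3+y^2/12$, and $\mathsf E\,\psi(x)\le v$.*

*Proof.* From $\psi(x)=(1+e^x)\log(1+e^{-x})+(1+e^{-x})\log(1+e^x)$ we obtain

$$\psi''(x)=e^x\log(1+e^{-x})+e^{-x}\log(1+e^x)-1 .$$

The inequality $\log(1+w)\le w/\sqrt{1+w}$ for $w\geq0$ yields

$$\psi''(x)\le\sqrt{\rho(x)}+\sqrt{\rho(-x)}-1\le\sqrt2-1<\tfrac12 .$$

Hence $\psi(\ell+w)\le\psi(\ell)+w\psi'(\ell)+w^2/4$. By parity $\mathsf E\psi'(\ell)=0$, and by (4) we have $\mathsf E\psi(\ell)=\mathsf E\ell^2=\pi^2/3$. For $w=(1-t)y$, both $\mathsf Ew^2/4$ and the variance of $w$ equal $y^2/12$. ∎

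### 3.3 Integration of the field

Fix $i$ and all fields except $h_i$, and write $z=z_i$. The numbers

$$a=\xi(\tau\mid\sigma_i=+1),\qquad b=\xi(\tau\mid\sigma_i=-1),\qquad y=\log(a/b)$$

do not depend on $h_i$, and $x=z+y$. A direct computation gives

$$\xi(\tau)\rho'(x)=\frac{ab\,\rho'(z)}{a\rho(z)+b\rho(-z)}=m\int_0^1\rho'(z+ty)\,dt,\qquad m:=\sqrt{ab}\;\frac{y/2}{\sinh(y/2)} .$$

Therefore, for any $F\ge0$ not depending on $h_i$, the average over $h_i$ is

$$\mathbb E_i\big[\xi(\tau)\rho'(x)F(x)\big]=\frac{Tm}2\,\mathsf E\big[p(u-Tz/2)\,F(x)\big], \tag{7}$$

where on the right $z=\ell-ty$ and $x=\ell+(1-t)y$.

Put $p_0=p(u)$, so that $|p(u-Tz/2)-p_0|\le\kappa T|z|/2$. By Lemma 5 and the bound $0\le\psi(x)\le\psi(0)+x^2/4$,

$$\mathsf E[p(u-Tz/2)\psi(x)]\le p_0v+K\kappa T(1+|y|)^3 . \tag{8}$$

For the heat capacity we need a bound that is uniform in $r$. Let $\delta=r-y/2$. Then $\mathsf E(x-r)^2=v+\delta^2$ and $(x-r)^2\le2(x-y/2)^2+2\delta^2$, so

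$$\mathsf E[p(u-Tz/2)(x-r)^2]\ge p_0v-\kappa T\,\mathsf E\big[|z|(x-y/2)^2\big]+\delta^2\big(p_0-\kappa T\,\mathsf E|z|\big).$$

If the last bracket is nonnegative, we drop that term. Otherwise $p_0v\le K\kappa T(1+|y|)^3$, and we use that the left side is nonnegative. In both cases

$$\mathsf E[p(u-Tz/2)(x-r)^2]\ge p_0v-K\kappa T(1+|y|)^3 . \tag{9}$$

Finally, $\sum_\tau m(1+|y|)^3\le K\sum_\tau\sqrt{ab}\le K$. Equations (6)–(9) give the second inequality in (2). Since $(s_N/T)'=(c_N-s_N)/T^2$, Theorem 1 is proved. ∎

### 3.4 Convergence to the ground state

We prove Corollary 2. By convexity, $s_N\to s$ at the continuity points of $s$, and $\limsup s_N\le s$ everywhere. So $s(T)/T+K\kappa T$ is nonnegative and nondecreasing. It has a limit $\gamma$ at zero, which gives the first two claims.

Next, $\int_0^Tc_N(t)\,dt/t=s_N(T)$. Together with (2), this gives

$$\int_0^T\frac{|c_N-s_N|}{t}\,dt\le s_N(T)-\int_0^T\frac{s_N}t\,dt+K\kappa T^2 .$$

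By dominated convergence, the limit superior of the right side as $N\to\infty$ is $o(T)$. The same holds for $\int_0^T|s_N/t-\gamma|\,dt$. ∎

## 4 Two-level systems

We now show that, seen through a fixed finite window, any system of the form (1) is with high probability a single two-level system. In this section $T\le1/2$, and constants depend only on $\kappa$.

### 4.1 Critical droplets of a window

Fix $B\subset V$ with $|B|\le k$. Define the effective energy $U$ on $\Omega^B$ by

$$e^{-\beta U(\eta)}=\sum_{\sigma:\ \sigma_B=\eta}e^{-\beta H(\sigma)} .$$

Then $U(\eta)-\eta\cdot h_B$ does not depend on $h_B$. Almost surely, the finite values of $U$ are distinct.

Let $\eta^1,\eta^2$ be the two lowest configurations of $U$. Let $X$ be the set where they differ, and let $G=U(\eta^2)-U(\eta^1)$. If only one configuration is allowed, set $G=\infty$; the statements below are then trivial. Let $\mathcal T_\theta$ be the event that at least three configurations satisfy $U\le\min U+\theta$.

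For $i\in B$, let $\eta^{i,\pm}$ minimize $U$ subject to $\eta_i=\pm1$, and let $X_i$ be the set where these two differ. Write

$$G_i=U(\eta^{i,+})-U(\eta^{i,-})=2(h_i-u_i).$$

Neither $X_i$ nor $u_i$ depends on $h_i$. For the EA model with $B=V$, they are the critical droplet boundary and the critical value of [10]. By (4), for $F=\mathsf s$ or $F=\mathsf c$, and for $\epsilon>0$,

$$\mathbb E_iF(\beta G_i)=\frac{\pi^2}6T\,p(u_i)+O(T^2),\qquad \mathbb P_i(|G_i|\le\epsilon)=\epsilon\,p(u_i)+O(\epsilon^2). \tag{10}$$

### 4.2 Entropy of a window

For $P\subset B$, consider the conditional law of $\sigma_B$ given $\sigma_P$. Let $S_{B|P}$ be the Gibbs average of its entropy. Let $C_{B|P}$ be the Gibbs average of its heat capacity, meaning the variance of the logarithm of that law.

**Lemma 6.**

*(i) We have $\mathbb P(\mathcal T_\theta)\le2k^2\|p\|_\infty^2\theta^2$. For $i\in X$, $X_i=X$ and $|G_i|=G$. Outside $\mathcal T_\theta$, we have $|G_i|>\theta$ for $i\notin X$, and $\xi(\sigma_B\notin\{\eta^1,\eta^2\})\le2^ke^{-\beta\theta}$.*

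*(ii) Let $\mathcal T=\mathcal T_\theta$ with $\theta=T(k+10\log\beta)$. Outside $\mathcal T$,*

$$S_{B|P}=\mathsf s(\beta G)\,\mathbb I(X\cap P=\emptyset)+O(k^2T^5),\qquad C_{B|P}=\mathsf c(\beta G)\,\mathbb I(X\cap P=\emptyset)+O(k^2T^5).$$

*(iii) Both $\mathbb ES_{B|P}$ and $\mathbb EC_{B|P}$ equal*

$$\frac{\pi^2}6T\sum_{i\in B}\mathbb E\Big[\frac{p(u_i)\,\mathbb I(X_i\cap P=\emptyset)}{|X_i|}\Big]+O\big(k^4(k+\log\beta)^2T^2\big).$$

*Proof.* (i) Any three distinct configurations have distinct restrictions to some pair $\{i,j\}$. The four minima of $U$ with $(\eta_i,\eta_j)$ prescribed have the form $c_{\pm\pm}\pm h_i\pm h_j$, with $c_{\pm\pm}$ independent of $h_i,h_j$.

On $\mathcal T_\theta$, for some pair, three of these minima are within $\theta$ of each other. Among three corners of a square, one is adjacent to the other two. This confines each of $h_i$ and $h_j$ to an interval of length $\theta$, determined by that corner and the $c_{\pm\pm}$. There are at most $2k^2$ choices of the pair and the corner. The other claims follow from the definitions.

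(ii) A probability $\mu$ on at most $2^k$ points satisfies $\mu(-\log\mu>k+t)\le e^{-t}$. Hence

$$M_j(\mu):=\sum\mu|\log\mu|^j\le Kk^j,\qquad j=1,2. \tag{11}$$

If $\mu=(1-q)\mu'+q\mu''$ with disjoint supports, expanding the logarithms gives $|M_j(\mu)-M_j(\mu')|\le Kk^j\sqrt q$. So the entropy $M_1$ and the heat capacity $M_2-M_1^2$ change by $O(k^2\sqrt q)$.

Apply this to the law of $\sigma_B$ given $\sigma_P$, with $q$ the conditional mass outside $\{\eta^1,\eta^2\}$. When $q=1$, use (11) instead. By (i), $\langle q\rangle\le T^{10}$, so $\langle\sqrt q\rangle\le T^5$. If $X$ meets $P$, each $\mu'$ is a point mass. Otherwise $\mu'$ is a two-point law with log-odds $\beta G$.

(iii) Outside $\mathcal T$, part (i) shows that for $F=\mathsf s,\mathsf c$

$$F(\beta G)\,\mathbb I(X\cap P=\emptyset)=\sum_{i\in B}\frac{\mathbb I(X_i\cap P=\emptyset)}{|X_i|}F(\beta G_i)+O(kT^5).$$

On $\mathcal T$, this sum, $S_{B|P}$ and $C_{B|P}$ are all $O(k^2)$. Now use (i), (ii) and (10). ∎

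## 5 The droplet gas

We prove Theorem 3. Constants $K_L$ depend on $L$, $d_0$ and $\kappa$. We write $\partial D$ for the set of neighbors of $D$ outside $D$.

### 5.1 Lower bound

Fix an asymptotic ground state $\omega$ and numbers $L,R$. Call a droplet *soft* if $|D|\le L$ and $|\Delta_D(\omega_N)|\le RT$. Call a soft droplet *isolated* if no other soft droplet meets it or is adjacent to it. Isolated droplets can be flipped independently, and their energies add. Hence

$$\log Z\ge-\beta H(\omega_N)+\sum_{D\text{ isolated}}\log\big(1+e^{-\beta|\Delta_D(\omega_N)|}\big). \tag{12}$$

Two given droplets $D\ne D'$ are both soft with probability at most $K_L(RT)^2$. To see this, take a union bound over the values of $\omega_N$ on $D\cup D'$ and its neighbors. For fixed values, $\Delta_D$ is affine in $h$, with coefficients $\pm2$ on $D$ and $0$ elsewhere, and similarly for $D'$. We may assume that there is $j\in D'\setminus D$. Integrate first over $h_j$, and then over one field in $D$.

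So the mean number of soft droplets that are not isolated is at most $K_LN(RT)^2$. Also, $\log(1+e^{-w})\ge\int_w^R dx/(1+e^x)$ for $0\le w\le R$. Then (12) gives

$$\frac{g_N(T)}T\ge\int_0^R\frac{n_{N,L}(Tx)}{1+e^x}\,dx-K_L(RT)^2-o_N(1).$$

Let $N\to\infty$, divide by $T$ and let $T\to0$, using Fatou's lemma at both steps. Then let $R\to\infty$ and $L\to\infty$. Since $\int_0^\infty x\,dx/(1+e^x)=\pi^2/12$, we obtain $\gamma\ge\frac{\pi^2}6\nu(\omega)$.

### 5.2 Upper bound

For each $i$, apply Section 4 to the ball $B$ of radius $L$ around $i$. Order $V$ uniformly at random, and let $P$ be the set of elements of $B$ that precede $i$. In the chain rule for $S$, the term of $i$ is at most the conditional entropy of $\sigma_i$ given $\sigma_P$. This equals $S_{B|P}-S_{B|P\cup\{i\}}$.

Outside $\mathcal T$, Lemma 6(ii) evaluates the difference as $\mathsf s(\beta G)\,\mathbb I(i\in X,\ X\cap P=\emptyset)+O(K_LT^5)$. If $i\in X$, then $i$ is the first element of $X$ with probability $1/|X|$. Lemma 6(i) and (10) now give, for $T\le1/2$,

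$$\frac{s_N(T)}T\le\frac{\pi^2}{6N}\sum_i\mathbb E\frac{p(u_i)}{|X_i|}+K_LT\log^2\beta . \tag{13}$$

By (10) again,

$$\mathbb E\frac{p(u_i)}{|X_i|}\le\frac{\|p\|_\infty}L+\frac1\epsilon\,\mathbb E\,\frac{\mathbb I(|G_i|\le\epsilon,\ |X_i|\le L)}{|X_i|}+K\epsilon . \tag{14}$$

Suppose that $|G_i|\le\epsilon$, that $|X_i|\le L$, and that $\mathcal T_{2\epsilon}$ does not occur. Then $i\in X=X_i$ and $G\le\epsilon$. We claim that $X$ is connected.

Let $D$ be the component of $i$ in $X$. Then $\partial D\subset B\setminus X$. By locality, flipping $D$ changes $U$ by $\Delta_D$, which depends only on the variables in $D\cup\partial D$. On that set, $\eta^2$ agrees with $(\eta^1)^D$. Hence

$$U((\eta^1)^D)+U((\eta^2)^D)=U(\eta^1)+U(\eta^2)\le2\min U+\epsilon .$$

If $D\ne X$, both configurations on the left differ from $\eta^1$ and $\eta^2$. Each then has $U>\min U+2\epsilon$, a contradiction.

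So $X$ is a droplet, and $|\Delta_X(\sigma)|\le\epsilon$ whenever $\sigma_B\in\{\eta^1,\eta^2\}$. This event has Gibbs probability at least $1-K_Le^{-2\beta\epsilon}$. Recall that $\mathbb P(\mathcal T_{2\epsilon})\le K_L\epsilon^2$. In the sum over $i$, each droplet $D$ is counted at most $|D|$ times, with weight $1/|D|$. From (13) and (14) we obtain

$$\frac{s_N(T)}T\le\frac{\pi^2}6\Big(\frac{n_{N,L}(\epsilon)}\epsilon+\frac{\|p\|_\infty}L\Big)+K_L\Big(\epsilon+\frac{e^{-2\beta\epsilon}}\epsilon+T\log^2\beta\Big), \tag{15}$$

where $n_{N,L}$ is computed for a sample from $\xi$.

By a diagonal argument, choose $T_N\to0$ with $s_N(T_N)/T_N\to\gamma$. Let $\omega_N$ be a Gibbs sample at temperature $T_N$. It is an asymptotic ground state, because $\langle H\rangle-\min H\le TS\le TN\log2$. In (15), let $N\to\infty$, then $\epsilon\to0$, then $L\to\infty$. This gives $\gamma\le\frac{\pi^2}6\nu(\omega)$.

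### 5.3 Positivity

Take for $\omega_N$ the exact ground state. It suffices to find a positive density of droplets of bounded size with $\mathbb P(|\Delta_D|\le\epsilon)\ge c\,\epsilon$ for small $\epsilon$.

(a) If every neighbor $j$ of $i$ has $h_j<-M/2$, all these neighbors equal $+1$ in the ground state. Then $|\Delta_{\{i\}}|=|2h_i+w|$, where $|w|\le M$ and $w$ does not depend on $h$. The bound follows because $p$ is continuous and positive.

(b) Choose $\delta>0$ such that $p>0$ on $[-2\delta,2\delta]$. For an interior site $x$, the shell $\{y:\|y-x\|_\infty=1\}$ is connected, since $d\ge2$. Require that the couplings inside the shell lie in $[-2\delta,-\delta]$. Require also that all other couplings touching the shell be smaller than $\delta/(2d\,3^d)$ in absolute value.

On this event the spins of the shell are equal in the ground state, since otherwise aligning them would lower the energy. The $2d$ bonds at $x$ form a droplet $D$, and $|\Delta_D|=2|\sum_{y\sim x}h_{xy}|$. Conditionally on the event, this sum has a density bounded below near zero. ∎

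## 6 Relation with the Edwards–Anderson model

We prove Theorem 4. The main step is the reverse of (2):

$$c_N(T)\le s_N(T)+KT^{1+1/(16d)},\qquad T\le1/2 . \tag{16}$$

In this section constants depend only on $d$.

### 6.1 Partition into blocks

Let $L=\lceil\beta^{1/(7d+1)}\rceil$. Let $W$ be the set of bonds lying in a hyperplane on which some coordinate is a multiple of $L$. Group the other bonds into blocks $Q$, according to the open cube of this grid that contains their midpoint.

Different blocks share no unit square, so they are conditionally independent given $\sigma_W$. The conditional law of $\sigma_Q$ depends only on $\sigma_{\partial Q}$, where $\partial Q\subset W$. There are at most $N$ blocks, and

$$|W|+\sum_Q|\partial Q|\le KN/L .$$

We apply Section 4 to the windows $B=Q\cup\partial Q$, with $P=\partial Q$ and $k=KL^d$. Our choice of $L$ gives

$$k^7T\le K/L,\qquad \log\beta\le Kk,\qquad \mathbb P(\mathcal T)\le Kk^4T^2 . \tag{17}$$

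Write $\langle\cdot\rangle_W$ and $\operatorname{Cov}_W$ for the Gibbs average and covariance given $\sigma_W$. Decompose

$$\log\xi=\Phi+\phi,\qquad \Phi=\langle\log\xi\rangle_W,\qquad C=\operatorname{Var}\Phi+\operatorname{Var}\phi .$$

Here $\phi=\sum_Q\phi_Q$, where $\phi_Q$ is $\log\xi(\sigma_Q\mid\sigma_W)$ minus its conditional mean. Therefore $\operatorname{Var}\phi=\sum_QC_{B|\partial Q}$. Also $\sum_QS_{B|\partial Q}\le S$. Lemma 6(iii) and (17) give

$$\mathbb E\operatorname{Var}\phi\le\mathbb ES+KNT/L\le KNT . \tag{18}$$

It remains to bound $\operatorname{Var}\Phi$, which contains all the long-range effects.

### 6.2 Gauge symmetry and thermal fluctuations

The Brascamp–Lieb inequality [15, Theorem 4.1] concerns a probability density $e^{-\Psi}$ on $\mathbb R^N$, with $\Psi$ smooth and $\nabla^2\Psi$ positive definite. It states that the variance of a smooth square-integrable function $F$ is at most the mean of $\nabla F\cdot(\nabla^2\Psi)^{-1}\nabla F$.

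Sample $h$, and then sample $\sigma$ from $\xi$. Given $\sigma$, the density of $h$ is proportional to

$$\exp\big(-|h|^2/2-\beta\,\sigma\cdot h-\log Z(h)\big).$$

The Hessian of this potential is $I+\beta^2\chi$, where $\chi=\operatorname{Cov}(\sigma)$ is the thermal covariance matrix.

The allowed configurations form a group under $\circ$. The joint law is invariant under $(\sigma,h)\mapsto(\sigma\circ\tau,h\circ\tau)$ for every allowed $\tau$. If $F(\sigma,h)$ is invariant too, its conditional mean given $\sigma$ is constant. Brascamp–Lieb then bounds its total variance, which is at least its mean thermal variance. With $\nabla$ the gradient in $h$, we get

$$\mathbb E\operatorname{Var}F\le\mathbb E\big\langle\|T\nabla F\|_*^2\big\rangle,\qquad \|w\|_*^2:=w\cdot(T^2I+\chi)^{-1}w . \tag{19}$$

We apply this to $F=\Phi-(1-\delta)\langle\Phi\rangle$, with $0<\delta<1$. This function is invariant, smooth and of at most linear growth in $h$. Its thermal variance is that of $\Phi$. Define the vectors

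$$Y=\langle\sigma\rangle_W-\langle\sigma\rangle,\qquad Y'=\langle\phi\,\sigma\rangle_W .$$

Differentiation gives $T\nabla\Phi=-Y-Y'$ and $T\nabla\langle\Phi\rangle=-\operatorname{Cov}(\Phi+\phi,\sigma)$. Since $\langle Y'\rangle=\operatorname{Cov}(\phi,\sigma)$,

$$-T\nabla F=\big[Y+Y'-\langle Y'\rangle\big]+\operatorname{Cov}\big(\delta\phi-(1-\delta)\Phi,\ \sigma\big).$$

The bracket has zero Gibbs mean and the last term does not depend on $\sigma$. So there is no cross term in (19).

By Cauchy–Schwarz, $\|\operatorname{Cov}(F_1,\sigma)\|_*^2\le\operatorname{Var}F_1$ for any $F_1$. Moreover $\phi$ and $\Phi$ are uncorrelated. Hence

$$\mathbb E\operatorname{Var}\Phi\le\mathcal R+\delta^2\,\mathbb E\operatorname{Var}\phi+(1-\delta)^2\,\mathbb E\operatorname{Var}\Phi,\qquad \mathcal R:=\mathbb E\big\langle\|Y+Y'-\langle Y'\rangle\|_*^2\big\rangle .$$

All the variances are finite by (11), and $1-(1-\delta)^2\ge\delta$. Therefore

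$$\mathbb E\operatorname{Var}\Phi\le\frac{\mathcal R}\delta+\delta\,\mathbb E\operatorname{Var}\phi . \tag{20}$$

### 6.3 Estimate of the remainder

We show that

$$\mathcal R\le\frac{KNT\log\beta}{L}. \tag{21}$$

Write $\chi=A+A'$, with $A=\operatorname{Cov}(\langle\sigma\rangle_W)$ and $A'=\langle\operatorname{Cov}_W(\sigma)\rangle$. Both matrices are positive semidefinite. The matrix $A'$ is block diagonal and vanishes on $W$. Denote the diagonal blocks by $A_Q$ and $A'_Q$.

Let $f(t)=t/(T^2+t)$. This function is concave, so $\operatorname{tr}f(A)\le\sum_ef(e\cdot Ae)$ for every orthonormal basis $(e)$. Using $\chi\ge A$ and a basis that diagonalizes each $A_Q$, we find

$$\langle\|Y\|_*^2\rangle\le\operatorname{tr}f(A)\le\sum_{i\in W}f(\operatorname{Var}\sigma_i)+\sum_Q\operatorname{tr}f(A_Q).$$

The vector $Y'$ vanishes on $W$. Its block $Y'_Q=\langle\phi_Q\sigma_Q\rangle_W$ is a function of $\sigma_{\partial Q}$. Using $\chi\ge A'$ for this vector, we obtain

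$$\mathcal R\le2\sum_{i\in W}\mathbb Ef(\operatorname{Var}\sigma_i)+2\sum_Q\mathbb ER_Q, \tag{22}$$

where

$$R_Q=\operatorname{tr}f(A_Q)+\operatorname{tr}\big[\operatorname{Cov}(Y'_Q)\,(T^2I+A'_Q)^{-1}\big].$$

By (5), $f(\operatorname{Var}\sigma_i)\le\min(1,4\beta^2e^{-|z_i|})$, and the mean of this is at most $KT\log\beta$. So the first sum in (22) satisfies (21).

For the second sum, Cauchy–Schwarz and (11) give

$$Y'_Q(Y'_Q)^{\mathsf T}\le\langle\phi_Q^2\rangle_W\operatorname{Cov}_W(\sigma_Q),\qquad |Y'_Q|^2\le k\langle\phi_Q^2\rangle_W,\qquad \langle\phi_Q^2\rangle_W\le Kk^2 . \tag{23}$$

It follows that $\operatorname{Cov}(Y'_Q)\le Kk^2A'_Q$, so $R_Q\le Kk^3$ always. By (17), the event $\mathcal T$ contributes at most $Kk^7T^2$ to $\mathbb ER_Q$. Outside $\mathcal T$ there are two cases.

*The set $X$ does not meet $\partial Q$.* Then $\sigma_{\partial Q}$ takes one value with Gibbs probability at least $1-T^{10}$. Both $\langle\sigma_Q\rangle_W$ and $Y'_Q$ are functions of $\sigma_{\partial Q}$. By (23), the traces of their covariance matrices are at most $Kk^3T^{10}$. Hence $R_Q\le Kk^3T^8$.

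*The set $X$ meets $\partial Q$.* Lemma 6(ii) gives $\langle\phi_Q^2\rangle=C_{B|\partial Q}\le Kk^2T^5$. By (23), the second term of $R_Q$ is at most $Kk^3T^3$.

For the first term, let $w^1,w^2$ be the values of $\langle\sigma_Q\rangle_W$ for the boundary conditions given by $\eta^1,\eta^2$. Other boundary conditions have total probability at most $T^{10}$. So $\operatorname{tr}A_Q\le4k(e^{-\beta G}+T^{10})$, and the trace of $A_Q$ on a hyperplane orthogonal to $w^2-w^1$ is at most $4kT^{10}$. In an orthonormal basis adapted to this hyperplane, concavity gives

$$\operatorname{tr}f(A_Q)\le\min(1,4k\beta^2e^{-\beta G})+KkT^8 .$$

Here $G=|G_i|$ for some $i\in\partial Q$.

Combining the cases and integrating over $h_i$,

$$\mathbb ER_Q\le\sum_{i\in\partial Q}\mathbb E\min(1,4k\beta^2e^{-\beta|G_i|})+Kk^7T^2\le K|\partial Q|\,T\log\beta+\frac{KT}L .$$

Summing over the blocks proves (21).

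Now take $\delta=L^{-1/2}$ in (20). With (18) and (21) we obtain

$$c_N\le s_N+KT\,L^{-1/2}\log\beta .$$

Since $L^{-1/2}\le T^{1/(14d+2)}$ and $14d+2<16d$, this proves (16).

### 6.4 Evaluation of $\gamma$

Let $\alpha=1/(16d)$. Theorem 1 and (16) give $|c_N-s_N|\le KT^{1+\alpha}$, and therefore $|(s_N/T)'|\le KT^{\alpha-1}$. So $\gamma_N=\lim_{T\to0}s_N(T)/T$ exists, and uniformly in $N$

$$\Big|\frac{s_N(T)}T-\gamma_N\Big|+\Big|\frac{c_N(T)}T-\gamma_N\Big|+\Big|\frac{2g_N(T)}{T^2}-\gamma_N\Big|\le KT^\alpha . \tag{24}$$

To identify $\gamma_N$, fix $N$ and use Section 4 with $B=V$ and $P=\emptyset$. Then $U=H$, so $u_i$ and $X_i$ do not depend on $T$. Lemma 6(iii) gives

$$\gamma_N=\frac{\pi^2}{6N}\sum_{i\in V}\mathbb E\frac{p(u_i)}{|X_i|}.$$

Outside $\mathcal T_\epsilon$, Lemma 6(i) shows that

$$\mathbb I(E_2-E_1\le\epsilon)=\sum_i\frac{\mathbb I(|G_i|\le\epsilon)}{|X_i|}.$$

For fixed $N$ we have $\mathbb P(\mathcal T_\epsilon)=O(\epsilon^2)$. By (10), the limit $\nu_N$ exists and $\gamma_N=\frac{\pi^2}6\nu_N$. Together with (24), this proves (3).

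Finally, let $n\to\infty$ and then $T\to0$ in the last term of (24). Corollary 2 gives $\gamma_N\to\gamma$, and $\gamma>0$ by Theorem 3(b). ∎
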